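# The Limits of Performance Analysis for the ℓ1-RLS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gaussian model of Gao *et al.* predicts the learning curves of the $\ell_1$-regularized recursive least-squares algorithm ($\ell_1$-RLS), but it comes with no error bound. We ask how accurate any efficient model can be in the worst case. Consider i.i.d. Gaussian regressors with correlation matrix $\mathbf R$, and a memory $1/(1-\lambda)$ that exceeds a constant times the filter length $L$. We prove that the Gaussian model gives the steady-state root excess mean-square error (EMSE) to within
$$O(L)\big[\sigma(1-\lambda)^{1/2}+\delta(1-\lambda)^{3/2}\|\mathbf R^{-1}\|^{1/2}\big],$$
where $\sigma^2$ is the noise variance and $\delta$ the regularization parameter. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time model can raise the exponent $3/2$. Nor can it predict the EMSE, the mean-square deviation or the squared bias within any polynomial factor, either at steady state or at a time instant given in binary. The reason is that the $\ell_1$-RLS can simulate an arbitrary Boolean network. Our hard instances have a strong zero attractor and an ill-conditioned $\mathbf R$, and their regressors do not come from a tapped delay line.

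## I. Introduction

Echo paths and multipath channels often have only a few significant taps, and many adaptive filters are designed to profit from this. Those built on the recursive least-squares (RLS) algorithm [1] include the SPARLS [2], the $\ell_1$-RLS [3] and its extension to convex penalties [4]. The $\ell_1$-RLS adds one term to the RLS update, the zero attractor, which depends on the signs of the current weights.

This term makes the analysis difficult. Chen *et al.* [5] handled it for the zero-attracting LMS by treating the weight errors as Gaussian. Gao *et al.* [6] combined that idea with the RLS approximations of [7]. They obtained recursions for the mean and the correlation matrix of the weight error of the $\ell_1$-RLS, which fit their simulations well. One may hope that a refined model would be reliable for every input correlation matrix, and would give the steady state as cheaply as the classical RLS formulas do.

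We show that no such model exists unless $\mathrm P=\mathrm{PSPACE}$, even for i.i.d. Gaussian regressors. It is PSPACE-hard to tell whether the $\ell_1$-RLS will perform about as well as an RLS that knows the support, or far worse than the ordinary RLS. We also prove an additive error bound for the model of [6] when the memory is long compared with the filter length. The two results meet at the same power of $1-\lambda$. The lower bound concerns the steady state and exponentially late instants, which are beyond the reach of Monte Carlo simulation. We also prove, with no complexity assumption, that a suitably initialized learning curve can stay low for an exponentially long time and then rise.

The closest earlier result is that of Chatziafratis, Roughgarden and Wang [8], who encode polynomial-space computations in online gradient descent by designing a data sequence that is replayed cyclically. Here the data are random and only their distribution can be designed. The computation must survive the noise, the fluctuations of the RLS gain and an uncontrolled start-up. We borrow the use of a clock to direct signals through symmetric couplings from work on threshold networks [9], [10]. Space-bounded machines were embedded in noisy dynamics in [11], where the transition map can be chosen freely. We know of no published result of this kind for the $\ell_1$-RLS.

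*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^\top\mathbf M\mathbf v$. For a random variable $X$, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The sign acts entrywise, with $\operatorname{sgn}(0)=0$. A superscript $+$ denotes the value at the next step. The symbols $C,c_0,c_1$ denote positive constants, of which $C$ and $c_1$ may change from line to line.

## II. The Problem and ℓ1-RLS Algorithm

The observations are $y_n=\mathbf x_n^\top\mathbf w^\star+z_n$, with $\mathbf w^\star\in\mathbb R^L$. Put $\mu=1-\lambda$ and $\kappa=\delta\mu$. In the form given in [6], the $\ell_1$-RLS is
$$
\begin{aligned}
\boldsymbol\Phi_n&=\lambda\boldsymbol\Phi_{n-1}+\mathbf x_n\mathbf x_n^\top,\qquad \mathbf P_n=\boldsymbol\Phi_n^{-1},\\
\mathbf w_n&=\mathbf w_{n-1}+(y_n-\mathbf x_n^\top\mathbf w_{n-1})\mathbf P_n\mathbf x_n-\kappa\mathbf P_n\mathbf s_{n-1},
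\end{aligned}\tag{1}
$$
where $\mathbf s_n=\operatorname{sgn}(\mathbf w_n)$. The initial values $\mathbf w_0$ and $\boldsymbol\Phi_0\succ0$ are deterministic. The *standard initialization* is $\mathbf w_0=\mathbf 0$ and $\boldsymbol\Phi_0=\varepsilon^{-1}\mathbf I$, with $\varepsilon>0$ fixed. We make two assumptions throughout.

**Assumption 1:** The $\mathbf x_n\sim\mathcal N(\mathbf 0,\mathbf R)$, with $\mathbf R\succ0$, and the $z_n\sim\mathcal N(0,\sigma^2)$ are all independent.

**Assumption 2:** $\mu L\le c_0$, where $c_0$ is a small absolute constant.

Under Assumption 1, the independence assumption of [6] holds exactly. Let $\tilde{\mathbf w}_n=\mathbf w_n-\mathbf w^\star$. The EMSE and the mean-square deviation (MSD) are
$$J_n=\mathbb E\|\tilde{\mathbf w}_n\|_{\mathbf R}^2,\qquad \mathrm{MSD}_n=\mathbb E\|\tilde{\mathbf w}_n\|^2 .$$
Define
$$\mathbf A=\mathbf R^{-1},\quad \boldsymbol\xi_n=\mathbf A^{1/2}\mathbf x_n,\quad \mathbf S_n=\mu\mathbf A^{1/2}\boldsymbol\Phi_n\mathbf A^{1/2},\quad \mathbf q_n=\boldsymbol\Phi_n\tilde{\mathbf w}_n .$$
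Multiplying (1) by $\boldsymbol\Phi_n$, as in [6], gives the exact relations
$$\mathbf q_n=\lambda\mathbf q_{n-1}+z_n\mathbf x_n-\kappa\mathbf s_{n-1},\qquad
\tilde{\mathbf w}_n=\mu\mathbf A^{1/2}\mathbf S_n^{-1}\mathbf A^{1/2}\mathbf q_n.\tag{2}$$

The *Gaussian model*, equations (21) and (31) of [6], can be described as follows. Let $\bar{\boldsymbol\Phi}_n=\mathbb E\boldsymbol\Phi_n$. Take a Gaussian vector $\mathbf w'$, independent of $(\mathbf x_n,z_n)$, with the first two moments predicted for $\mathbf w_{n-1}$. The predictions for time $n$ are the first two moments of
$$\hat{\mathbf w}_n=\mathbf w^\star+\bar{\boldsymbol\Phi}_n^{-1}\big[\lambda\bar{\boldsymbol\Phi}_{n-1}(\mathbf w'-\mathbf w^\star)+z_n\mathbf x_n-\kappa\operatorname{sgn}(\mathbf w')\big].\tag{3}$$
We write $\hat J_n$ for the EMSE that it predicts.

## III. Limits of the Performance Analysis of ℓ1-RLS

### A. Accuracy of the Gaussian Model

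Let $\mathbf w^\circ$ minimize $\frac12\|\mathbf w-\mathbf w^\star\|_{\mathbf R}^2+\kappa\|\mathbf w\|_1$, and set
$$J^\circ=\|\mathbf w^\circ-\mathbf w^\star\|_{\mathbf R}^2,\quad H=L\big(\sigma+\kappa\|\mathbf A\|^{1/2}\big),\quad \Gamma=H+\mu\|\boldsymbol\Phi_0(\mathbf w_0-\mathbf w^\circ)\|_{\mathbf A}.$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $n\ge1/\mu$, both $\sqrt{J_n}$ and $\sqrt{\hat J_n}$ lie within $C(\mu^{1/2}H+\lambda^{n/2}\Gamma)$ of $\sqrt{J^\circ}$, where $C$ is absolute. In particular,*
$$\limsup_{n\to\infty}\Big|\sqrt{J_n}-\sqrt{\hat J_n}\Big|\le CL\big(\sigma\mu^{1/2}+\delta\mu^{3/2}\|\mathbf R^{-1}\|^{1/2}\big).\tag{4}$$

The proof is in Appendix A. The accuracy (4) is attainable in polynomial time, since $J^\circ$ is obtained from a convex quadratic program [12]. The bound is coarse. It does not resolve the noise floor, and it is informative when the bias $\sqrt{J^\circ}$ dominates. Nevertheless, its second term cannot be improved by any power of $\mu$, as we now show.

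### B. Lower Bound

A *network* with $m$ nodes is a map $F:\{0,1\}^m\to\{0,1\}^m$ of the form
$$F_i(\mathbf h)=\mathbb 1\Big\{\sum_jW_{ij}h_j>\theta_i\Big\},$$
where $W_{ij}\in\{0,\pm1\}$, each row of $W$ has at most two nonzero entries, and $\theta_i\in\{\pm\frac12,\pm\frac32\}$. We say that $F$ *decides* $\beta\in\{0,1\}$ if node 1 is eventually equal to $\beta$ along every orbit. Every orbit reaches its cycle within $2^m$ steps, so node 1 equals $\beta$ from then on.

**Theorem 2.** *There is a function $k=k(m)=O(m^4)$ and, for every integer $D\ge3$, a constant $C_D$ with the following property. Let $F$ be a network with $m$ nodes that decides $\beta$, and let $L\ge2k$ and $N\ge C_DL^4$ be integers. In time polynomial in $L$ and $\log N$, one can compute from $F$ a rational instance satisfying Assumptions 1 and 2 such that:*

- *the system has $L$ taps, of which exactly $k$ are nonzero;*
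- *$\mu=N^{-2D}$, $\delta=1/(2\mu)$ and $\sigma=N^{-2}$;*
- *$\|\mathbf R^{-1}\|\le6L$, and the eigenvalue spread of $\mathbf R$ is at most $6LN^6/\mu$.*

*For every initialization with $\|\mathbf w_0\|,\|\boldsymbol\Phi_0\|\le e^{N/4}$, and every $n\ge n_*=2^m+4N/\mu$,*
$$\beta=0\ \Longrightarrow\ J_n\le k\mu\sigma^2\ \text{ and }\ \mathrm{MSD}_n\le2\mu\sigma^2,\tag{5}$$
$$\beta=1\ \Longrightarrow\ \min\big\{J_n,\ \mathrm{MSD}_n,\ \|\mathbb E\tilde{\mathbf w}_n\|^2\big\}\ge\tfrac12N^2\mu\sigma^2.\tag{6}$$

The classical steady-state EMSE of the RLS is $\mu\sigma^2/2$ per tap [1]. Thus (5) is within 3 dB of the value for an RLS that knows the support, whereas (6) is at least $N^2/L$ times the value for the ordinary RLS.

Call a model *efficient* if it is an algorithm whose running time is polynomial in the length of its input, in $1/\mu$ and in the eigenvalue spread of $\mathbf R$. Its input is an instance, together with either a time $n$ written in binary or $n=\infty$. The latter asks for the upper limit as $n\to\infty$.

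**Corollary 1.** *Fix an integer $K\ge1$, a number $\rho>0$ and the standard initialization. Unless $\mathrm P=\mathrm{PSPACE}$, no efficient model does either of the following on all instances satisfying Assumptions 1 and 2:*

1. *approximate $J_n$, $\mathrm{MSD}_n$ or $\|\mathbb E\tilde{\mathbf w}_n\|^2$ within a factor $L^K$;*
2. *approximate $\sqrt{J_n}$ within $KL^K\big(\sigma\mu^{1/2}+\delta\mu^{3/2+\rho}\|\mathbf R^{-1}\|^{1/2}\big)$.*

*This holds separately for finite $n$ and for $n=\infty$. If the running time is polynomial in the input length alone, the factor in item 1 may be replaced by $2^{L^K}$. The same statements hold for bounded-error randomized models unless $\mathrm{BPP}=\mathrm{PSPACE}$.*

*Proof.* By Lemma 1 below, finding the bit that a network decides is PSPACE-hard. Apply Theorem 2 with $L=2k$, $D=\max\{3,\lceil1/\rho\rceil\}$, and $N$ a large constant times $L^{K+4}$. Then $1/\mu$ and the eigenvalue spread are polynomial in $m$, and $n_*$ has polynomially many bits.

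Since $\|\mathbb E\tilde{\mathbf w}_n\|^2\le\mathrm{MSD}_n$, the bounds (5) and (6) separate each quantity in item 1 by a factor at least $N^2/(2k)>L^{2K}$. The tolerance in item 2 is at most $3KL^{K+1/2}\sigma\mu^{1/2}$, because $\mu^\rho\le N^{-2}=\sigma$. The gap in $\sqrt{J_n}$ is at least $(N/\sqrt2-\sqrt k)\sigma\mu^{1/2}$, which is more than twice as large. Either approximation therefore reveals $\beta$. For the exponential factor, multiply $N$ by $2^{L^K}$, which keeps the input length polynomial. ∎

The next statement needs no complexity assumption. It shows that a learning curve that has stayed low for many memory lengths need not have converged.

**Corollary 2.** *For every $d\ge1$ there is an instance of Theorem 2, with $L$, $1/\mu$ and the eigenvalue spread polynomial in $d$, that behaves as follows when started from $\mathbf w_0=\mathbf w^\star$ and $\boldsymbol\Phi_0=\mathbf R/\mu$. The bounds in (5) hold for all $n<2^d$, and the bound in (6) holds for all $n\ge n_*$.*

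Theorem 2 and Corollary 2 are proved in Appendix C, using the following construction.

## IV. Construction of the Hard Instances

### A. Boolean Networks

**Lemma 1.** *(a) For each language in PSPACE, one can compute in polynomial time, from a word, a network that decides whether the word belongs to the language.*

*(b) For each $d$ there is a network $F$, with at least $d$ and at most $\mathrm{poly}(d)$ nodes, that decides $1$ and has $[F^t(\mathbf 0)]_1=0$ for all $t<2^d$.*

*Proof.* Let $G$ be a map on bit strings, computed by a circuit of AND, OR and NOT gates with fan-in at most two. Insert copy gates so that the circuit has $T$ layers, each reading only the previous one, and identify the last layer with the inputs. This gives a network in which the input layer at time $t+T$ is $G$ of the input layer at time $t$. In both parts, node 1 is a flag bit in the input layer.

(a) Take a deterministic polynomial-space machine for the language. Encode its configurations in $d$ bits, and let halting configurations be fixed. The map $G$ acts on a flag, a $d$-bit counter and a configuration, and always increments the counter modulo $2^d$. If the counter is nonzero, $G$ advances the configuration and keeps the flag. If the counter is zero, $G$ sets the flag to 1 or 0 according to whether the configuration is accepting, and restores the initial configuration. From any starting string, the flag is correct once the counter has passed zero twice.

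(b) Let $G$ increment a $d$-bit counter until it reaches $2^d-1$, and set the flag to indicate whether it already has that value. Consider the state in which the input layer is zero and the other layers are evaluated on it. From this state the flag stays zero for all $t<2^d$. Complement the nodes that equal 1 in this state. The gates remain of the allowed form, and the state becomes $\mathbf 0$. ∎

### B. Pairs of Taps as Relays

Take $\mu,\delta,\sigma$ as in Theorem 2, so that $\kappa=1/2$. Set
$$\alpha=10^{-5}m^{-3},\quad \eta=\alpha/100,\quad a=N^{-D-1},\quad \tau=N^{-D-3},\quad \Theta=\mu^{-2}.$$
We specify a matrix $\mathbf B$ with one row per tap, and define
$$\mathbf R^{-1}=\mathbf A=\mathbf B\mathbf B^\top+\tau^2\mathbf I,\qquad \mathbf u_n=\mathbf B^\top\mathbf q_n .$$
By (2),
$$\mathbf u_n=\lambda\mathbf u_{n-1}-\tfrac12\mathbf B^\top\mathbf s_{n-1}+z_n\mathbf B^\top\mathbf x_n.\tag{7}$$
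When $\mathbf S_n$ is close to $\mathbf I$, we also have $\mathbf w_n/\mu\approx\mathbf w^\star/\mu+\mathbf B\mathbf u_n$. Appendix C bounds the error in this relation.

A *relay* with test $\mathbf b^\top\mathbf u-t$ is a pair of taps. Both have row $\mathbf b^\top$, and their true coefficients are $-\mu t$ and $\mu\Theta$. The second tap will stay positive. The relay *fires* when the first tap is positive, which means approximately that its test is positive. In (7), the pair contributes $-\mathbf b$ when it fires and $\mathbf 0$ otherwise.

The coordinates of $\mathbf u$ are a clock $(c,c')$, wires $v_{i,\ell}$ for $1\le i\le m$ and $\ell\in\mathbb Z_3$, an accumulator $g$, and one coordinate for each zero tap. The relays are as follows.

1. *Reset relays.* For each clock or wire coordinate $v$, let $I_v=[0,1]$ if $v=c$, and $I_v=\{0\}$ otherwise. For $j=1,\dots,3/\eta$, use the two tests
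$$\eta(v-\max I_v-j\eta)\quad\text{and}\quad\eta(-v-j\eta).$$

2. *Clock relays.* Use the tests $2c+c'-4$ and $\Theta-c-c'$. The second is meant to fire always.

3. *Gate relays.* Let $\chi_0=1-c'$, $\chi_1=2c'-c$ and $\chi_2=c-c'$. The gate $(i,\ell)$ has the test
$$-v_{i,\ell+1}+\alpha\Big[\sum_jW_{ij}v_{j,\ell}-\theta_i+10m(\chi_\ell-1)\Big]-a\,\mathbb 1\{i=1\}\,g.\tag{8}$$

4. *Probe relay.* Use the test $g-\Theta$. This relay is meant never to fire, and its two taps expose $g$ in the weight error.

All thresholds $t$ are nonzero, so the relays give $k=O(m^4)$ nonzero taps, with $k\ge1/\eta$. The other $L-k$ taps have coefficient zero, and the row of each is the unit vector of its own coordinate. The vector $\mathbf u$ has at most $L$ coordinates. Every row of $\mathbf B$ has $\ell_1$-norm at most 3, and $A_{jj}\le6$. Hence $\tau^2\mathbf I\preceq\mathbf A\preceq6L\mathbf I$, which gives the stated bounds on $\mathbf R$.

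### C. Simulation of the Network

The reset relays erase each wire at every step, and the clock enables one group of gates at a time. A gate that fires writes a 1 on its output wire. It also disturbs its input wires, but the third group of wires gives this disturbance time to be erased.

Let $r$ denote the largest modulus of a coordinate of $\mathbf u$ other than $g$.

**Lemma 2.** *Let $\mu\le\eta/6$. Suppose that (7) holds over a time interval, that $r\le r_0$ at its start, and that at each step:*

1. *the entries of the noise term are at most $\eta/2$ in modulus, and $|ag|\le\eta$;*
2. *each relay contributes $-\mathbf b$ or $\mathbf 0$, and the two relays whose tests contain $\Theta$ behave as intended;*
3. *every other relay decides according to its test, and every zero tap takes the sign of its coordinate, after a perturbation of at most $\eta^2(1+r)$.*

*Then, from step $3r_0+2$ on, $r\le3$ and at each step the gates that fire share one index $\ell$. The vector $\mathbf h\in\{0,1\}^m$ that records which of them fire obeys $\mathbf h^+=F(\mathbf h)$. If $\mathbf u=\mathbf 0$ initially, this holds from the start, and the first vector is $F(\mathbf 0)$.*

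The proof is in Appendix B.

No reset relay acts on $g$. The accumulator therefore sums the output pulses over the whole memory, and reaches $\beta a/\mu=\beta\mu^{-1/2}/N$. This is nearly as much as the gates can tolerate, because the relative fluctuations of $\mathbf P_n$ are of order $\mu^{1/2}$. It is why the lower bound reaches the exponent in (4).

## V. Conclusion

For i.i.d. Gaussian regressors and long memory, the Gaussian model predicts the contribution of the zero attractor to the root EMSE up to order $\delta(1-\lambda)^{3/2}$, in the sense of (4). Unless $\mathrm P=\mathrm{PSPACE}$, no efficient model has a better worst-case exponent or any polynomial relative accuracy. Stronger guarantees for efficient models must therefore restrict the instances. Ours are very large, have a strong attractor, and have an eigenvalue spread above the memory length. They do not contradict the good fit reported in [6] for a first-order autoregressive input. We have not settled whether prediction is hard for well-conditioned inputs or for tapped delay lines.

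## Appendix A: Proof of Theorem 1

We first control the gain matrix. Under Assumptions 1 and 2, for all $n$ and $0<t\le1$,
$$\Pr\{\|\mathbf S_n-\mathbb E\mathbf S_n\|>t\}\le2\cdot9^Le^{-c_1t^2/\mu}.\tag{9}$$
Indeed, for a unit vector $\mathbf v$, the quantity $\mathbf v^\top(\mathbf S_n-\mathbb E\mathbf S_n)\mathbf v$ is a weighted sum of independent centered $\chi_1^2$ variables. The largest weight and the sum of the squared weights are at most $\mu$. Bernstein's inequality and a $1/4$-net of at most $9^L$ points give (9); see [13, Chs. 2 and 4].

For $n\ge1/\mu$ we also have
$$\Pr\{\|\mathbf S_n^{-1}\|>2\}\le2e^{-c_1/\mu},\qquad \big\|\,\|\mathbf S_n^{-1}\|\,\big\|_{L^8}\le CL,\qquad \mathbb E\|\mathbf S_n^{-1}\|^2\le C.\tag{10}$$
The first bound follows from (9), Assumption 2 and $\mathbb E\mathbf S_n\succeq(1-e^{-1})\mathbf I$. For the second, let $M=\lfloor1/\mu\rfloor$. Then $\mathbf S_n\succeq(\mu/4)\boldsymbol\Sigma$, where $\boldsymbol\Sigma$ is the Wishart matrix of the last $M$ vectors $\boldsymbol\xi_t$. Each diagonal entry of $\boldsymbol\Sigma^{-1}$ has the law of $1/\chi^2_{M-L+1}$, whose $L^8$ norm is at most $1/(M-L-15)$. Now use $\|\boldsymbol\Sigma^{-1}\|\le\operatorname{tr}\boldsymbol\Sigma^{-1}$. The third bound follows from the first two by Hölder's inequality.

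The rest is the usual subgradient argument, carried out in the metric $\boldsymbol\Phi_n$. Optimality of $\mathbf w^\circ$ gives $\mathbf R(\mathbf w^\star-\mathbf w^\circ)=\kappa\mathbf s^\circ$ for a subgradient $\mathbf s^\circ$ of $\|\cdot\|_1$ at $\mathbf w^\circ$. Let $\mathbf f_n=\boldsymbol\Phi_n(\mathbf w_n-\mathbf w^\circ)$. By (1),
$$\mathbf f_n=\lambda\mathbf f_{n-1}+\boldsymbol\zeta_n-\kappa(\mathbf s_{n-1}-\mathbf s^\circ),\qquad \boldsymbol\zeta_n=\mathbf x_n(y_n-\mathbf x_n^\top\mathbf w^\circ)-\kappa\mathbf s^\circ.\tag{11}$$
The $\boldsymbol\zeta_n$ are i.i.d. and centered. Since $J^\circ=\kappa^2\|\mathbf s^\circ\|_{\mathbf A}^2\le\kappa^2L\|\mathbf A\|$, Gaussian moment bounds give $\|\,\|\boldsymbol\zeta_n\|_{\mathbf A}\|_{L^8}\le CH$. Also $\kappa\|\mathbf s_{n-1}-\mathbf s^\circ\|_{\mathbf A}\le2H$. By Minkowski's inequality,
$$\mu\big\|\,\|\mathbf f_n\|_{\mathbf A}\big\|_{L^8}\le\lambda^n\Gamma+CH.\tag{12}$$

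Let $V_n=\mathbf f_n^\top\mathbf P_n\mathbf f_n$. We have $\mathbf P_n\preceq\lambda^{-1}\mathbf P_{n-1}$ and $\mathbf P_{n-1}\preceq\mu\|\mathbf S_{n-1}^{-1}\|\mathbf A$. Expanding (11) and conditioning on the past yields
$$\mathbb E\{V_n\mid\text{past}\}\le\lambda V_{n-1}-2\kappa(\mathbf w_{n-1}-\mathbf w^\circ)^\top(\mathbf s_{n-1}-\mathbf s^\circ)+C\mu\|\mathbf S_{n-1}^{-1}\|H^2 .$$
The middle term is nonpositive, by monotonicity of subgradients. At $n_0=\lceil1/\mu\rceil$, (10) and (12) give $\mathbb EV_{n_0}\le C\Gamma^2/\mu$. Hence, for $n\ge n_0$,
$$\mathbb EV_n\le C(\lambda^n\Gamma^2/\mu+H^2).$$

When $\|\mathbf S_n^{-1}\|\le2$, we have $\|\mathbf w_n-\mathbf w^\circ\|_{\mathbf R}^2\le2\mu V_n$. Otherwise we use $\|\mathbf w_n-\mathbf w^\circ\|_{\mathbf R}\le\mu\|\mathbf S_n^{-1}\|\|\mathbf f_n\|_{\mathbf A}$. By Hölder's inequality, (10) and (12), this second event contributes at most
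$$CL^2e^{-c_1/\mu}(\lambda^n\Gamma+H)^2\le C\mu(\lambda^n\Gamma+H)^2$$
to the expectation. Therefore $\mathbb E\|\mathbf w_n-\mathbf w^\circ\|_{\mathbf R}^2\le C(\mu H^2+\lambda^n\Gamma^2)$, and the triangle inequality proves the claim for $J_n$.

The model (3) satisfies (11) with $\bar{\boldsymbol\Phi}$ in place of $\boldsymbol\Phi$, with $\mathbf w'$ in place of $\mathbf w_{n-1}$, and with $\boldsymbol\zeta_n=z_n\mathbf x_n$. The quantities $\mathbb EV_n$ and $\mathbb E\|\mathbf f_n\|_{\mathbf A}^2$ now depend only on the first two moments, so the Gaussian replacement leaves them unchanged. Moreover $\|(\mathbb E\mathbf S_n)^{-1}\|\le2$ for $n\ge1/\mu$. The same argument, with $L^2$ norms in (12), proves the claim for $\hat J_n$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: The state becomes bounded.* For a clock or wire coordinate $v$, let $\Pi$ be the projection on $I_v$. Let $\psi(v)$ be $v-\Pi v$ clipped to $[-3,3]$; this function is nondecreasing and 1-Lipschitz. The reset relays subtract an amount $Q$ with $|Q|\le3$. Put $\Delta=\eta(1+r)$. Counting the relays that must fire and those that may fire gives
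$$\psi(v-\Delta)-\eta\le Q\le\psi(v+\Delta)+\eta.\tag{13}$$
For every real $t$, $\min\{t+3,0\}\le t-\psi(t)\le\max\{t-3,1\}$. Since $\lambda v-Q=\lambda(v-Q)-\mu Q$, it follows that
$$|\lambda v-Q|\le\max\{r-3,\,1+\Delta\}+\eta+3\mu .$$
The other relays move a clock coordinate by at most $1+60m^2\alpha$, and a wire by at most $1+m\alpha$. A zero-tap coordinate has new modulus at most $\max\{r-\frac12,\frac12+\Delta\}+\eta$. Including the noise, we obtain
$$r^+\le\max\{r-0.4,\ 2.01+\eta(1+r)\}.$$
So $r$ drops by at least $0.4$ while $r>3$, and the region $r\le3$ is invariant. It is reached at a time $t_1\le3r_0$.

From then on $\psi(v)=v-\Pi v$ and $\Delta\le4\eta$. By (13), the leakage, the reset relays and the noise together send $v$ to within $6\eta$ of $\Pi v$.

*Step 2: The clock locks.* Let $\epsilon_1=10^{-3}/m\ge6\eta+60m^2\alpha$, and let $\varphi\in\{0,1\}$ indicate whether the first clock relay fires. Up to an error of $\epsilon_1$ in each coordinate,
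$$c^+=\Pi c+1-2\varphi,\qquad c'^+=1-\varphi .$$
If $\varphi=1$, then $c^+,c'^+\le\epsilon_1$. The relay does not fire at the next step, and the clock then lands within $2\epsilon_1$ of $(1,1)$. If $\varphi=0$, then $\Pi c^+\ge1-\epsilon_1$, and the clock then lands within $2\epsilon_1$ of $(2,1)$ or $(0,0)$.

Thus, at every time from $t_1+2$ on, each clock coordinate is within $2\epsilon_1$ of the corresponding coordinate of one of
$$\pi_0=(0,0),\qquad\pi_1=(1,1),\qquad\pi_2=(2,1).$$
The test $2c+c'-4$ equals $-4,-1,1$ at these points, so the clock visits them cyclically. We say that the phase is $\ell$ when the clock is near $\pi_\ell$. Since $\chi_\ell(\pi_j)=\mathbb 1\{j=\ell\}$, the term $10m\chi_\ell$ is within $0.06$ of $10m$ in phase $\ell$, and within $0.06$ of $0$ in the other phases.

*Step 3: The gates compute $F$.* Let $h_{i,\ell}$ indicate whether gate $(i,\ell)$ fires. For all steps from $t_1$ on,
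$$\Big|v_{i,\ell}^+-h_{i,\ell-1}+\alpha\sum_jW_{ji}h_{j,\ell}\Big|\le6\eta.\tag{14}$$
So every wire is subsequently within $m\alpha+6\eta$ of $\{0,1\}$. From time $t_1+2$ on, in a phase other than $\ell$, the perturbed test (8) is at most
$$\alpha(m+0.06+3.6-10m+0.06)+\eta+4\eta^2<0 .$$
Hence only the gates of the current phase can fire.

Now consider a later step, in phase $\ell$. At the preceding step only gates $(j,\ell-1)$ fired; let $\mathbf h$ record them. By (14), $|v_{j,\ell}-h_j|\le6\eta$ and $|v_{i,\ell+1}|\le6\eta$. The perturbed test of gate $(i,\ell)$ therefore differs from $\alpha(\sum_jW_{ij}h_j-\theta_i)$ by at most
$$6\eta+12\alpha\eta+0.06\alpha+\eta+4\eta^2<\alpha/2 .$$
Since $\theta_i$ is a half-integer, the gate fires exactly when $F_i(\mathbf h)=1$.

If $\mathbf u=\mathbf 0$ initially, the clock starts at $\pi_0$ and moves next to within $\epsilon_1$ of $\pi_1$. The estimates of Step 3 then apply from the start, with $\mathbf h=\mathbf 0$ as the preceding vector. ∎

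## Appendix C: Proofs of Theorem 2 and Corollary 2

Constants may now depend on $D$, and $o(1)$ denotes a quantity that is made uniformly small by increasing $C_D$. We use $m\le L$, $\eta\ge1/L$ and $N\ge C_DL^4$ repeatedly.

Almost surely no entry of $\mathbf w_t$ vanishes for $t\ge1$. Indeed, $\mathbf w_t$ contains the Gaussian term $z_t\mathbf P_t\mathbf x_t$, and $\mathbf P_t\mathbf x_t$ is proportional to $\mathbf P_{t-1}\mathbf x_t$, whose entries are almost surely nonzero.

Let $\boldsymbol\omega_t=\sum_{j=1}^t\lambda^{t-j}z_j\boldsymbol\xi_j$. By (2),
$$\mathbf q_t=\lambda^t\mathbf q_0+\mathbf R^{1/2}\boldsymbol\omega_t-\tfrac12\sum_{j<t}\lambda^{t-1-j}\mathbf s_j.\tag{15}$$
The definition of $\mathbf A$ gives
$$\|\mathbf q_t\|_{\mathbf A}^2=\|\mathbf u_t\|^2+\|\tau\mathbf q_t\|^2,\qquad\|\mathbf B^\top\mathbf R^{1/2}\|\le1,\qquad\|\tau\mathbf R^{1/2}\|\le1 .$$
Fix $n\ge n_*$ and put $t_0=n-2^m-3N/\mu\ge N/\mu$. For $t\ge t_0$ we have $\lambda^t\le e^{-N}$. Consequently $\|\lambda^t\mathbf q_0\|_{\mathbf A}\le1$ and $\|\mathbb E\mathbf S_t-\mathbf I\|\le\sqrt{\mu N}$.

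*Step 1: A likely event.* Let $\mathcal G$ be the event that, for all $t\in[t_0,n]$,
$$\|\mathbf S_t-\mathbb E\mathbf S_t\|\le\sqrt{\mu N},\qquad|z_t|\,\|\boldsymbol\xi_t\|\le N^{-3/2},\qquad\|\boldsymbol\omega_t\|\le N^{D-3/2}.$$
At each time, this fails with probability at most $Ce^{-c_1\sqrt N}$. For the first condition, use (9). For the second, apply Gaussian tail bounds to $|z_t|/\sigma$ and $\|\boldsymbol\xi_t\|$ at level $N^{1/4}$. For the third, note that given the regressors, $\boldsymbol\omega_t$ is Gaussian with covariance at most $\sigma^2\mathbf S_t/\mu$. This is at most $2N^{2D-4}\mathbf I$ when the first condition holds. A union bound over the $2^m+3N/\mu+1$ times gives $\Pr(\mathcal G^c)\le e^{-c_1\sqrt N}$.

*Step 2: Lemma 2 applies on $\mathcal G$.* For $t\in[t_0,n]$ we have $\|\mathbf S_t^{-1}-\mathbf I\|\le4N^{1/2-D}$. By (15), $\|\mathbf q_t\|_{\mathbf A}\le2L/\mu$. Using (2) and $A_{jj}\le6$, we get
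$$\big|[\tilde{\mathbf w}_t]_j/\mu-[\mathbf B\mathbf u_t]_j\big|\le11N^{1/2-D}\|\mathbf q_t\|_{\mathbf A},\tag{16}$$
and also $|[\tilde{\mathbf w}_t]_j|/\mu\le10L/\mu<\Theta$. The taps with coefficient $\pm\mu\Theta$ therefore keep their signs, which is condition 2 of Lemma 2.

Write $g_t=\bar g_t+g^\omega_t$, where $g_t^\omega$ is the accumulator entry of $\mathbf B^\top\mathbf R^{1/2}\boldsymbol\omega_t$. Then $|g_t^\omega|\le\|\boldsymbol\omega_t\|$ and $|\bar g_{t_0}|\le3L/\mu$. Within the window,
$$\bar g_{t+1}=\lambda\bar g_t+a\sum_{\ell}h_{1,\ell}(t).\tag{17}$$
Since $a/\mu=N^{D-1}$, it follows that $|g_t|\le4N^{D-1}$ for $t\ge t_0+N/\mu$. For these times $|ag_t|\le4N^{-2}\le\eta$. The noise in (7) is at most $N^{-3/2}\le\eta/2$, so condition 1 holds.

By (15) we also have
$$\|\tau\mathbf q_t-\tau\mathbf R^{1/2}\boldsymbol\omega_t\|\le1+\sqrt L\,N^{D-3},\tag{18}$$
so $\|\tau\mathbf q_t\|\le N^{D-1}$. Hence $\|\mathbf q_t\|_{\mathbf A}\le5N^{D-1}+\sqrt L\,r$. The right side of (16) is then at most
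$$55N^{-1/2}+11\sqrt L\,N^{1/2-D}r\le\eta^2(1+r),$$
which is condition 3.

Apply Lemma 2 from time $t_0+N/\mu$, with $r_0=2L/\mu$. From time $t_0+2N/\mu$ on, $r\le3$ and the gates follow an orbit of $F$. During the last $N/\mu$ steps before $n$, the sum in (17) therefore equals $\beta$. We conclude that on $\mathcal G$, at time $n$,
$$|\bar g_n-\beta N^{D-1}|\le1,\qquad r\le3,\qquad\|\tilde{\mathbf w}_n\|_{\mathbf R}=(1+o(1))\,\mu\|\mathbf q_n\|_{\mathbf A}.\tag{19}$$
By (16), the two probe taps have $|[\tilde{\mathbf w}_n]_j/\mu-g_n|\le1$, and all other taps have $|[\tilde{\mathbf w}_n]_j|\le10\mu$.

*Step 3: Expectations.* By (2), (10) and (15), the $L^4$ norms of $\|\tilde{\mathbf w}_n\|$ and $\|\tilde{\mathbf w}_n\|_{\mathbf R}$ are at most $N^C$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $N^Ce^{-c_1\sqrt N}=o(1)\mu\sigma^2$ to $J_n$, to $\mathrm{MSD}_n$ and to the mean error.

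Suppose that $\beta=1$. On $\mathcal G$, $g_n=(1+o(1))N^{D-1}$. Hence $\|\tilde{\mathbf w}_n\|_{\mathbf R}$ and the error of each probe tap are at least $(1-o(1))\mu N^{D-1}$. The square of $\mu N^{D-1}$ is $N^2\mu\sigma^2$, which proves (6).

Suppose that $\beta=0$, and let $\nu^2=\sigma^2/(1-\lambda^2)=(\frac12+o(1))N^{2D-4}$. Then $\mathbb E\boldsymbol\omega_n\boldsymbol\omega_n^\top\preceq\nu^2\mathbf I$. The matrix $\mathbf A$ is block diagonal, with a block $(1+\tau^2)\mathbf I$ for the zero taps, so $\tau^2\operatorname{tr}\mathbf R\le k+1$. Thus
$$\mathbb E(g_n^\omega)^2\le\nu^2,\qquad\mathbb E\|\tau\mathbf R^{1/2}\boldsymbol\omega_n\|^2\le(k+1)\nu^2 .$$
On $\mathcal G$, by (18) and (19), the remaining part of $(\mathbf u_n,\tau\mathbf q_n)$ has norm at most $C\sqrt L\,N^{D-3}=o(1)\nu$. Since $\mu^2\nu^2=(\frac12+o(1))\mu\sigma^2$, we obtain
$$J_n\le(1+o(1))(k+2)\mu^2\nu^2\le k\mu\sigma^2,$$
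$$\mathrm{MSD}_n\le(2+o(1))\mu^2\nu^2+100L\mu^2\le2\mu\sigma^2 .$$
This proves (5), and Theorem 2. ∎

*Proof of Corollary 2.* Use the network of Lemma 1(b), with $D=3$, $L=2k$ and $N=\lceil C_3\rceil L^4$. The initialization is admissible in Theorem 2, so (6) holds for $n\ge n_*$.

For $n<2^d\le2^m$, repeat the proof above on the window $[0,n]$. Now $\mathbf q_0=\mathbf 0$ and $\mathbb E\mathbf S_t=\mathbf I$, so the estimates of Step 2 hold from time 0. The relay taps are nonzero at time 0, because $\mathbf w_0=\mathbf w^\star$. For $n<1/\mu$, the moment bound (10) is replaced by $\mathbf S_n\succeq\lambda^n\mathbf I\succeq\mathbf I/4$.

By the last part of Lemma 2, on $\mathcal G$ the gates that fire at time $t$ are given by $F^{t+1}(\mathbf 0)$. Node 1 is therefore silent for all $t<n$, and $\bar g_n=0$. The calculation for $\beta=0$ then gives the bounds in (5). ∎
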